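\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\vp}{\varphi}
\newcommand{\Amf}{\mathfrak{A}}
\newcommand{\sig}{\mathsf{sig}}
\newcommand{\GF}{\ensuremath{\mathrm{GF}^2}}
\newcommand{\GC}{\ensuremath{\mathrm{GC}^2}}
\newcommand{\GP}{\ensuremath{\mathrm{GP}^2}}
\newcommand{\Exp}{\textnormal{\textsc{ExpTime}}}
\newcommand{\TwoExp}{\textnormal{\textsc{2ExpTime}}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Use}{\mathsf{Use}}
\newcommand{\Pos}{\mathsf{pos}}
\newcommand{\Neg}{\mathsf{neg}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\Inc}{\mathsf{Inc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Zero}{\mathsf{Zero}}

\title{Conservative Extensions in the Guarded\\ Two-Variable Fragment with Counting}
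\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jung, Lutz, Martel, Schneider, and Wolter showed that deductive conservative extensions are \TwoExp-complete in the guarded two-variable fragment, and asked about guarded counting and about finite models. We consider \GC, the constant-free extension of that fragment with guarded counting quantifiers, as the language of both inputs and consequences. Over arbitrary models, we prove that conservative extensions and the existence of uniform interpolants are \TwoExp-complete, with numbers coded in binary. Both problems stay decidable under local Presburger constraints, interpreted in models of finite degree. Over finite models, conservative extensions in \GC{} are undecidable, even for one fixed extending sentence.
\end{abstract}

\section{Introduction}

A sentence $\vp_1\wedge\vp_2$ is a (deductive) conservative extension of $\vp_1$ if adding $\vp_2$ yields no new consequences in the signature of $\vp_1$. The notion formalizes what it means to extend a specification or an ontology without disturbing it, and its decision problem has been studied for many description logics \cite{survey}. It is \TwoExp-complete in $\mathcal{ALC}$ \cite{GLW} and in $\mathcal{ALCQI}$, and undecidable in $\mathcal{ALCQIO}$ \cite{LWW}. Variants have been classified for Horn description logics with inverse roles \cite{Horn} and for existential rules \cite{rules}.

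For the first-order fragments that generalize description logics, decidability is much rarer. Jung, Lutz, Martel, Schneider, and Wolter \cite{JLMSW} proved undecidability for every fragment that contains the two-variable fragment or the three-variable guarded fragment. Their positive result is \TwoExp-completeness for the guarded two-variable fragment \GF. This logic cannot say that a relation is functional. Its extension \GC{} with guarded counting quantifiers can, and satisfiability in \GC{} is still \Exp-complete, over arbitrary and over finite models \cite{PH}. We address two questions from the conclusion of~\cite{JLMSW}:
\begin{enumerate}
\item Does decidability survive the addition of guarded counting?
\item What happens when only finite models are admitted?
\end{enumerate}
For \GF{} itself, the restriction to finite models changes nothing, by the finite model property \cite{Graedel}. We therefore study both questions in \GC. As in \cite{JLMSW}, consequences range over all sentences of the logic at hand, and we also treat $\Sigma$-entailment and $\Sigma$-inseparability.

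Our first result is negative. Over finite models, conservative extensions in \GC{} are undecidable, even if $\vp_2$ is fixed and counting is used only to state functionality. The reduction starts from two-register machines and, like the one in \cite{JLMSW}, lets $\vp_2$ assert that a computation has a defect. Here, a defect is exposed by an injection between increments and decrements.

Our main result is positive. Over arbitrary models, all three problems are \TwoExp-complete in \GC, with numbers coded in binary. Counting thus comes at no cost in complexity. The algorithm is only single exponential in $\vp_1$, so for fixed $\vp_2$ the problem is in \Exp. Within \TwoExp{} we can also decide whether a \GC-sentence has a uniform interpolant, a problem solved for $\mathcal{ALC}$ by Lutz and Wolter \cite{LW}. Finally, decidability extends from counting quantifiers to arbitrary Presburger constraints on numbers of neighbours, over models in which these numbers are finite.

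The closest earlier result on counting is the one for $\mathcal{ALCQI}$ by Lutz, Walther, and Wolter \cite{LWW}. There, consequences are concept inclusions, so a witness for non-conservativity describes the surroundings of a single element. A witness in \GC{} can constrain all elements at once. One then has to decide whether some pattern can be ruled out \emph{everywhere} in a model of $\vp_1$ by looking only a \emph{bounded} distance, where the bound is not given. The same difficulty arises for \GF, but the solution in \cite{JLMSW} builds models by duplicating neighbours, which counting forbids. Recent work on separation in logics with counting \cite{KTWZ} concerns a different problem, namely the existence of a counting-free formula between two given ones.

We proceed in two steps. We first axiomatize the $\Sigma$-consequences of $\vp_2$ by sentences $\chi_0,\chi_1,\dots$ that describe successive rounds of constraint propagation, in the manner of arc consistency. To decide whether $\vp_1$ implies all of them, we cut a tree into finite pieces in two overlapping ways. On each piece, the outcome of propagation is the unique solution of a system of local equations. The use of markers in place of an unknown bound is taken from \cite{JLMSW}, and their alternation follows the alternating-colour technique of Kupferman, Piterman, and Vardi \cite{KPV}. The \TwoExp{} lower bound for conservative extensions is that of \cite{JLMSW}.

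\section{Preliminaries}\label{sec:prelim}

A \emph{signature} is a finite set of unary and binary predicates, and $\sig(\vp)$ is the signature of $\vp$. Equality is available, while constants and function symbols are not. The formulas of \GC{} are built from atoms in the variables $x,y$ using Boolean connectives and the quantifications
\[
\exists x\,\eta(x)\qquad\text{and}\qquad \exists^{\ge n}y\,(\alpha\wedge\eta(x,y)),
\]
as well as those with $x$ and $y$ interchanged. Here $\eta$ has at most the displayed free variables, the \emph{guard} $\alpha$ is an atom $Rxy$ or $Ryx$, and $n\ge1$ is written in binary. We use $\forall$ and $\exists^{\le n}$ as abbreviations. Up to straightforward rewriting, \GF{} is the fragment with $n=1$.

\begin{definition}
Let $\vp_1,\vp_2$ be \GC-sentences and $\Sigma$ a signature, and let $\psi$ range over \GC-sentences.
\begin{enumerate}
\item $\vp_1$ \emph{$\Sigma$-entails} $\vp_2$ if $\vp_2\models\psi$ implies $\vp_1\models\psi$ whenever $\sig(\psi)\subseteq\Sigma$. It does so \emph{strongly} if the implication holds whenever $\sig(\psi)\cap\sig(\vp_2)\subseteq\Sigma$.
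\item The two sentences are \emph{$\Sigma$-inseparable} if each $\Sigma$-entails the other.
\item $\vp_1\wedge\vp_2$ is a \emph{conservative extension} of $\vp_1$ if it is $\sig(\vp_1)$-entailed by $\vp_1$.
\item $\vp_1$ is a \emph{uniform $\Sigma$-interpolant} of $\vp_2$ if $\sig(\vp_1)\subseteq\Sigma$, $\vp_2\models\vp_1$, and $\vp_1$ strongly $\Sigma$-entails $\vp_2$.
\end{enumerate}
The \emph{finite} versions of these notions use consequence over finite structures instead of $\models$.
\end{definition}

Thus $\Sigma$-entailment fails iff there is a \emph{witness}: a $\Sigma$-sentence $\psi$ such that $\vp_1\wedge\psi$ is satisfiable and $\vp_2\wedge\psi$ is not. Counting changes the problem even for inputs that do not use it.

\begin{example}
Let $\vp_1=\forall x\exists y(Rxy\wedge x\ne y)$ and $\vp_2=\forall x(\exists y(Rxy\wedge Ay)\wedge\exists y(Rxy\wedge\neg Ay))$. For $\Sigma=\{R\}$ there is no witness in \GF{} \cite{JLMSW}, but $\forall x\exists^{\le1}y\,Rxy$ is a witness in \GC.
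\end{example}

Distinct elements of a structure are \emph{neighbours} if a binary predicate holds between them in some direction, and \emph{$\Sigma$-neighbours} if one from $\Sigma$ does. The terms \emph{edge}, \emph{path}, \emph{tree}, and \emph{forest} refer to the undirected graph of neighbours, and paths do not repeat elements. A structure has \emph{finite degree} if every element has finitely many neighbours.

Fix a sentence $\vp$. Its \emph{constituents} are the atoms $Px$ and $Rxx$ over $\sig(\vp)$ and its subformulas of the forms $\exists x\,\eta(x)$ and $\exists^{\ge n}y\,\eta(x,y)$, where we interchange the variables if necessary and regard the guard as part of $\eta$. A truth assignment to the constituents evaluates every subformula of $\vp$ under the assumption $x=y$. It is a \emph{type} if it makes $\vp$ true and makes each constituent $\exists x\,\eta$ true whenever it makes $\eta$ true. Its \emph{sort} is the set of its true constituents of the form $\exists x\,\eta$. A set \emph{covers} a sort $s$ if, for every $\exists x\,\eta\in s$, it contains a type that makes $\eta$ true.

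A \emph{link} is a triple $\lambda=(t,e,t')$ where the \emph{source} $t$ and the \emph{target} $t'$ are types of the same sort and $e$ is a non-empty set of atoms $Rxy$, $Ryx$ over $\sig(\vp)$. A link evaluates every subformula under the assumption $x\neq y$. Its \emph{reverse} $\lambda^-$ is obtained by interchanging $t$ with $t'$ and $x$ with $y$. We speak of $\vp$-types and $\vp$-links when $\vp$ is not clear from the context.

Let $\exists^{\ge n_i}y\,\eta_i$, for $1\le i\le m$, be the counting constituents, and let $n_*=\max\{1,n_1,\dots,n_m\}$. We equip $V=\{0,\dots,n_*\}^m$ with componentwise addition truncated at $n_*$, so that infinite sums are defined too. For a type or link $z$, the vector $v(z)\in\{0,1\}^m$ lists the truth values of the $\eta_i$ under $z$. A family $(\lambda_j)_j$ of links with source $t$ \emph{fulfils} $t$ if, for all $i$,
\[
\Big(v(t)+\sum\nolimits_j v(\lambda_j)\Big)_i\ge n_i\quad\text{iff}\quad t\text{ makes }\exists^{\ge n_i}y\,\eta_i\text{ true}.
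\]
The numbers of types, links, and vectors are at most exponential in a polynomial in $|\vp|$. Every family of links has a \emph{core} of at most $mn_*$ members: for each coordinate, select $n_*$ members that contribute to it, or all of them if there are fewer. Members outside the core can be deleted or repeated without changing the sum.

\begin{lemma}\label{lem:types}
\begin{enumerate}
\item A $\sig(\vp)$-structure satisfies $\vp$ iff one can assign to its elements $a$ types $t_a$ of a common sort $s$ such that the $t_a$ cover $s$, each $t_a$ agrees with $a$ on atoms, and the resulting links from $a$ to its neighbours fulfil $t_a$.
\item If $\vp$ is satisfiable, then it has a forest model of finite degree.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The true types in a model have these properties. Conversely, induction on subformulas shows that any such assignment gives the true types. For a counting quantifier at $a$, note that only $a$ and its neighbours can satisfy the guard.

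(2) Unravel a model, starting with one root for each element. A copy of $a$ receives one child for each neighbour in a core of the links at $a$, except for the neighbour that its parent is a copy of. Types and links are inherited, and (1) applies.
\end{proof}

\section{Undecidability}\label{sec:undec}

In this section we consider finite structures. A \emph{two-register machine} $\mathcal M$ has finitely many states, among them an initial state and a different halting state, and registers $p\in\{0,1\}$. No transition leaves the halting state. Every other state $q$ has either one transition $(q,\Inc_p,q')$, or two transitions $(q,\Zero_p,q')$ and $(q,\Dec_p,q'')$. The operation $\Inc_p$ increments register $p$, the test $\Zero_p$ applies if it is zero, and $\Dec_p$ applies otherwise and decrements it. Halting from empty registers is $\Sigma^0_1$-complete.

A \emph{control word} is a sequence of consecutive transitions from the initial to the halting state, chosen without regard to the registers. It is the computation of $\mathcal M$ from empty registers iff, for both $p$,
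\begin{itemize}
\item[(a)] no prefix has more occurrences of $\Dec_p$ than of $\Inc_p$, and
\item[(b)] no prefix that ends with $\Zero_p$ has more occurrences of $\Inc_p$ than of $\Dec_p$.
\end{itemize}
Detecting a violation by comparing such counts is familiar from undecidability proofs for min-plus automata \cite{ABK}.

The sentence $\vp_1$ uses a binary predicate $N$, a unary predicate for every transition, and six unary predicates $\Inc_p,\Dec_p,\Zero_p$. It states the following:
\begin{itemize}
\item $\forall x\exists^{\le1}y\,Nxy$ and $\forall x\exists^{\le1}y\,Nyx$;
\item each element carries exactly one transition and, of the six predicates, exactly the one that names its operation;
\item some element has no $N$-predecessor and carries a transition that leaves the initial state;
\item an element has an $N$-successor iff its transition does not enter the halting state, and the transitions at the two ends of an $N$-edge are consecutive.
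\end{itemize}
In a finite model of $\vp_1$, the $N$-component of the element from the third item is a path that spells a control word.

The sentence $\vp_2$ uses a fresh unary predicate $P$ and a fresh binary predicate $E$. For unary predicates $X,Y$, let
\begin{align*}
\mathsf{more}(X,Y)={}&\forall x\forall y\big(Nxy\to(Py\to Px)\big)\wedge\forall x\big(Px\wedge Yx\to\exists y(Exy\wedge Py\wedge Xy)\big)\\
&\wedge\forall x\exists^{\le1}y\,Eyx\wedge\exists x(Px\wedge Xx\wedge\neg\exists y\,Eyx),\\
\mathsf{end}(X)={}&\forall x\big(Px\wedge\neg\exists y(Nxy\wedge Py)\to Xx\big).
\end{align*}
In a finite structure, $E$ can be chosen to satisfy $\mathsf{more}(X,Y)$ iff $P$ is closed under $N$-predecessors and $|P\cap X|>|P\cap Y|$. We set
\[
\vp_2=\bigvee_{p\in\{0,1\}}\Big(\mathsf{more}(\Dec_p,\Inc_p)\vee\big(\mathsf{more}(\Inc_p,\Dec_p)\wedge\mathsf{end}(\Zero_p)\big)\Big).
\]
This sentence does not depend on $\mathcal M$.

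\begin{lemma}\label{lem:finite}
\begin{enumerate}
\item If $\mathcal M$ halts, then there is a \GF-sentence $\psi$ over $\sig(\vp_1)$ such that $\vp_1\wedge\psi$ has a finite model and $\vp_1\wedge\vp_2\wedge\psi$ has none.
\item Otherwise, every finite model of $\vp_1$ can be expanded to a model of $\vp_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $w=\delta_1\cdots\delta_n$ be the computation. Define
\begin{align*}
l_1(x)&=\delta_1x\wedge\neg\exists y\,Nyx, & l_{j+1}(x)&=\delta_{j+1}x\wedge\exists y(Nyx\wedge l_j(y)),\\
r_n(x)&=\delta_nx\wedge\neg\exists y\,Nxy, & r_j(x)&=\delta_jx\wedge\exists y(Nxy\wedge r_{j+1}(y)),
\end{align*}
and $\psi=\forall x\bigvee_j(l_j(x)\wedge r_j(x))$. The path that spells $w$ satisfies $\vp_1\wedge\psi$, and every finite model of $\vp_1\wedge\psi$ is a disjoint union of copies of this path. A set closed under $N$-predecessors consists of one prefix, possibly empty, of each copy. Summing (a) over the copies refutes $\mathsf{more}(\Dec_p,\Inc_p)$. Under $\mathsf{end}(\Zero_p)$, all non-empty prefixes end with $\Zero_p$, and summing (b) refutes $\mathsf{more}(\Inc_p,\Dec_p)$.

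(2) A finite model of $\vp_1$ has a component that spells a control word. Since $\mathcal M$ does not halt, some prefix violates (a) or (b). Interpret $P$ as this prefix and choose $E$ accordingly.
\end{proof}

\begin{theorem}\label{thm:finite}
Finite conservative extensions, finite $\Sigma$-entailment, and finite $\Sigma$-inseparability in \GC{} are $\Pi^0_1$-complete. For conservative extensions, this holds with a fixed $\vp_2$ and with counting used only to state that relations or their inverses are functional.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:finite} gives hardness for conservative extensions, which are a special case of the other two problems. Finite satisfiability in \GC{} is decidable \cite{PH}, so one can enumerate and check candidate witnesses.
\end{proof}

\section{Characterizations}\label{sec:char}

We return to arbitrary structures. Fix $\vp_2$ and $\Sigma\subseteq\sig(\vp_2)$; we will see that the inclusion is no restriction. Types and links refer to $\vp_2$, and $\Lambda$ is the set of all links. A link is \emph{hidden} if its set $e$ contains no $\Sigma$-atom. An \emph{item} is a type or a hidden link, and we put $t^-=t$ for types. Let $I_s$ be the set of items of sort $s$. A set $S$ is \emph{admissible} if it is closed under reversal and, for some sort $s$, it is contained in $I_s$ and covers $s$.

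Let $\Amf$ be a structure that interprets $\Sigma$ and let $S$ be any set of items. The next definition describes how an element of $\Amf$ might look in a model of $\vp_2$. A link \emph{fits} a pair $(a,c)$ of $\Sigma$-neighbours if the $\Sigma$-atoms in its set $e$ are exactly those atoms $Rxy$, $Ryx$ over $\Sigma$ that are true of $(a,c)$.

\begin{definition}
An \emph{$S$-star} at $a$ consists of
\begin{itemize}
\item a type $t\in S$ that agrees with $a$ on $\Sigma$-atoms,
\item for each $\Sigma$-neighbour $c$ of $a$, a link $\ell(c)$ with source $t$ that fits $(a,c)$, and
\item a finite family $H$ of hidden links from $S$ with source $t$,
\end{itemize}
such that $\ell$ and $H$ together fulfil $t$. The star \emph{uses} $t$ and the members of $H$. It \emph{respects} a set $X\subseteq\Lambda$ at $c$ if $\ell(c)^-\in X$.
\end{definition}

Suppose that each $\Sigma$-neighbour $c$ sends $a$ a \emph{message} $X_c\subseteq\Lambda$. Let $\Use^S_a((X_c)_c)$ be the set of items used by $S$-stars at $a$ that respect $X_c$ at every $c$. For a $\Sigma$-neighbour $b$, let $\Out^S_{a,b}((X_c)_{c\ne b})$ be the set of links $\ell(b)$ in $S$-stars at $a$ that respect $X_c$ at every $c\neq b$. Both operators are monotone in $S$ and in the messages. Define
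\begin{align*}
M^S_0(a,b)&=\Lambda,\qquad M^S_{k+1}(a,b)=\Out^S_{a,b}\big((M^S_k(c,a))_{c\ne b}\big),\\
U^S_k(a)&=\Use^S_a\big((M^S_k(c,a))_c\big).
\end{align*}
These sets increase with $S$ and decrease with $k$.

\begin{lemma}\label{lem:definable}
For all $S$, $k$, and items $\iota$, the property $\iota\in U^S_k(x)$ is defined by a \GC-formula over $\Sigma$.
\end{lemma}
\begin{proof}
We show by induction on $k$ that, for each $X$, some formula defines $M^S_k(x,y)=X$ on pairs of $\Sigma$-neighbours. This is trivial for $k=0$. Give each $\Sigma$-neighbour $c$ of $a$ a \emph{colour}, consisting of $M^S_k(c,a)$ and the $\Sigma$-atoms $Rxy$, $Ryx$ true of $(a,c)$. There are finitely many colours. By induction, each is defined by a formula that has a guard and $x\ne y$ among its conjuncts. So \GC{} can count the neighbours of each colour.

Once the type of a star is fixed, the colour of $c$ determines which links may be assigned to $c$. The set of sums that $n$ neighbours of one colour can contribute is the same for all cardinals $n>mn_*$: keep a core and repeat a member outside it as often as needed. Hence $M^S_{k+1}(a,b)$ is determined by the $\Sigma$-atoms at $a$, the colour of $b$, and the number of neighbours other than $b$ in each colour, counted up to $mn_*+1$. Given the colour of $b$, these numbers are determined by the numbers of \emph{all} neighbours in each colour, counted up to $mn_*+2$. A finite case distinction gives the required formula. The same argument, without an excluded neighbour, applies to $U^S_k$.
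\end{proof}

We can thus form the following \GC-sentences over $\Sigma$:
\[
\Pos_k(S)=\forall x\,\big(U^S_k(x)\ne\emptyset\big)\wedge\bigwedge_{\iota\in S}\exists x\,\big(\iota\in U^S_k(x)\big),
\qquad
\chi_k=\bigvee_{S\text{ admissible}}\Pos_k(S).
\]

\begin{lemma}\label{lem:axiom}
Let $\psi$ be a \GC-sentence with $\sig(\psi)\cap\sig(\vp_2)\subseteq\Sigma$. Then $\vp_2\models\psi$ iff $\chi_k\models\psi$ for some $k$.
\end{lemma}
\begin{proof}
($\Leftarrow$) We show that $\vp_2\models\chi_k$. The set $S$ of items realized in a model of $\vp_2$ is admissible. The true type and links at an element form an $S$-star once the hidden links are reduced to a core, to which any one of them can be added. By induction on $k$, the true link of $(a,b)$ belongs to $M^S_k(a,b)$. Hence $\Pos_k(S)$ holds.

($\Rightarrow$) Let $\theta$ be $\neg\psi$, with tautologies added so that $\sig(\theta)\cap\sig(\vp_2)=\Sigma$. Let $k$ be the number of pairs of a $\theta$-link and a $\vp_2$-link. Suppose that a $\sig(\theta)$-structure $\Amf$ satisfies $\theta\wedge\Pos_k(S)$ with $S$ admissible. We construct a model of $\theta\wedge\vp_2$.

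Write $\kappa(a,b)$ for the true $\theta$-link between neighbours $a,b$ in $\Amf$. The sets
\[
J_j=\{(\kappa(a,b),\lambda)\mid a,b\text{ are $\Sigma$-neighbours and }\lambda\in M^S_j(a,b)\}
\]
decrease with $j$, so $J_j=J_{j+1}$ for some $j\le k$. Fix this $j$. Call an $S$-star at $a$ \emph{safe} if it respects $M^S_j(c,a)$ at every $c$. Since $U^S_k(a)\subseteq U^S_j(a)$, every element has a safe star and every item of $S$ is used by a safe star.

We build a forest whose nodes are labelled with an element $a$ of $\Amf$ and an $S$-star $(t,\ell,H)$ at $a$. The \emph{ports} of such a node are the neighbours of $a$ and the members of $H$. In a non-root node, one port is the \emph{entry} and stands for the parent. We maintain that the star respects $M^S_j(c,a)$ at every $\Sigma$-neighbour $c$ other than the entry. There is one root for each element and each safe star at it. Every port other than the entry receives one child, as follows.
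\begin{enumerate}
\item The port is a $\Sigma$-neighbour $c$. Then $(\kappa(c,a),\ell(c)^-)\in J_j=J_{j+1}$. So there are $c',a'$ with $\kappa(c',a')=\kappa(c,a)$ and an $S$-star at $c'$ that assigns $\ell(c)^-$ to $a'$ and respects $M^S_j(b,c')$ at all $b\ne a'$. Label the child with $c'$ and this star, with entry $a'$. The new edge carries the atoms of $\kappa(a,c)$ and of $\ell(c)$, which agree on $\Sigma$.
\item The port is a neighbour $c$ that is not a $\Sigma$-neighbour. Label the child with $c$ and a safe star, with entry $a$. The edge carries the atoms of $\kappa(a,c)$, none of which is over $\sig(\vp_2)$.
\item The port is a member $\lambda$ of $H$. Then $\lambda^-\in S$. Label the child with an element and a safe star that uses $\lambda^-$, with one occurrence of $\lambda^-$ as the entry. The edge carries the atoms of $\lambda$, none of which is over $\sig(\theta)$.
\end{enumerate}
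At the node itself, interpret atoms over $\sig(\theta)$ as at $a$ and atoms over $\sig(\vp_2)$ as in $t$. These agree on $\Sigma$.

Assign to the node the $\theta$-type of $a$ and the $\vp_2$-type $t$. Its family of $\theta$-links is then that of $a$, and its family of $\vp_2$-links is that of its star. The $\theta$-types that occur are those realized in $\Amf$, and the $\vp_2$-types that occur are those in $S$. Lemma~\ref{lem:types}, applied to the two reducts, shows that the forest satisfies $\theta\wedge\vp_2$.
\end{proof}

\begin{theorem}\label{thm:char}
\begin{enumerate}
\item $\vp_1$ $\Sigma$-entails $\vp_2$ iff it does so strongly, iff $\vp_1\models\chi_k$ for all $k$.
\item $\vp_2$ has a uniform $\Sigma$-interpolant iff there is a $k$ such that $\chi_k\models\chi_{k'}$ for all $k'$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:axiom}, the $\chi_k$ are $\Sigma$-consequences of $\vp_2$, and a sentence that implies all of them strongly $\Sigma$-entails $\vp_2$. This gives (1) and the `if' direction of (2). Conversely, a uniform interpolant follows from some $\chi_k$ and implies every $\chi_{k'}$.
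\end{proof}

This proof also works for an arbitrary $\Sigma$ if the $\chi_k$ are formed over $\Sigma\cap\sig(\vp_2)$, which justifies our assumption on $\Sigma$.

Two obstacles stand between Theorem~\ref{thm:char} and the desired algorithm. The first is that $\chi_k$ has doubly exponentially many disjuncts, too many to refute separately. An \emph{elimination sequence} for a sort $s$ is a sequence $S_0,\iota_0,S_1,\dots,\iota_{r-1},S_r$ with $S_0=I_s$, $\iota_j\in S_j$, and $S_{j+1}=S_j\setminus\{\iota_j,\iota_j^-\}$. A \emph{certificate} $C$ consists of one such sequence for each sort. Let $\Neg_k(C)$ be the conjunction, over all its sequences, of
\begin{align}
&\forall x\,\big(\iota_j\notin U^{S_j}_k(x)\big)&&\text{for all }j<r,\label{eq:all}\\
&\exists x\,\big(U^{S_r}_k(x)=\emptyset\big)&&\text{if $S_r$ covers $s$.}\label{eq:some}
\end{align}
There are doubly exponentially many certificates, but each mentions only exponentially many sets. Note that $\Neg_k(C)\models\Neg_{k+1}(C)$.

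\begin{lemma}\label{lem:cert}
$\neg\chi_k$ is equivalent to $\bigvee_C\Neg_k(C)$.
\end{lemma}
\begin{proof}
Let $\Amf\not\models\chi_k$. For each sort $s$, start with $I_s$ and keep removing an item that belongs to no $U^{S_j}_k(a)$, together with its reverse. The final set $S_r$ is closed under reversal, and the existential conjuncts of $\Pos_k(S_r)$ hold. If $S_r$ covers $s$, then it is admissible, so the universal conjunct fails. This is \eqref{eq:some}.

Conversely, suppose that $\Neg_k(C)$ and $\Pos_k(S)$ both hold, where $S$ is admissible with sort $s$. We have $S\subseteq S_0$ in the sequence for $s$. If $S\subseteq S_j$ and $j<r$, then \eqref{eq:all} and monotonicity give $\iota_j\notin S$, hence $\iota_j^-\notin S$ and $S\subseteq S_{j+1}$. So $S\subseteq S_r$, the set $S_r$ covers $s$, and \eqref{eq:some} contradicts $\Pos_k(S)$.
\end{proof}

The second obstacle is the unbounded parameter $k$. Let $\Amf$ be a rooted tree and $F$ a set of \emph{marked} edges. We call $F$ \emph{$d$-dense} if every downward path of $d$ edges contains a marked edge, and \emph{dense} if this holds for some $d$. It is \emph{$d$-sparse} if no downward path of at most $d$ edges contains two marked edges. Marking the edges whose lower endpoint has depth divisible by $d$ gives a $d$-dense and $d$-sparse set, the \emph{marking of period $d$}.

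The \emph{phase} of an edge is the parity of the number of marked edges strictly above it. For $i\in\{0,1\}$, let $F_i$ be the set of marked edges of phase $i$. An \emph{$(S,F)$-solution} assigns messages $\mu_0(a,b)$ and $\mu_1(a,b)$ to all pairs of $\Sigma$-neighbours such that
\begin{equation}\label{eq:solution}
\mu_i(a,b)=\begin{cases}\Lambda&\text{if }\{a,b\}\in F_i,\\ \Out^S_{a,b}\big((\mu_i(c,a))_{c\ne b}\big)&\text{otherwise.}\end{cases}
\end{equation}
Its \emph{value} at $a$ is
\begin{equation}\label{eq:value}
u^S_F(a)=\Use^S_a\big((\mu_0(c,a))_c\big)\cap\Use^S_a\big((\mu_1(c,a))_c\big).
\end{equation}
These equations are local and do not mention $k$.

\begin{lemma}\label{lem:cut}
\begin{enumerate}
\item If $F$ is $d$-dense, then there is a unique $(S,F)$-solution, and it satisfies $U^S_{4d}(a)\subseteq u^S_F(a)$ for all $a$.
\item If $F$ is $2k$-sparse, then every $(S,F)$-solution satisfies $u^S_F(a)\subseteq U^S_k(a)$ for all $a$.
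\end{enumerate}
\end{lemma}
\begin{proof}
(1) Fix $i$. Successive marked edges on a downward path have different phases, so every downward path of $2d$ edges meets $F_i$. An arbitrary path first ascends and then descends, so it has fewer than $4d$ edges if it avoids $F_i$. Let $h(a,b)$ be the maximal length of a path $b,a,\dots$ that avoids $F_i$, with $h(a,b)=0$ if $\{a,b\}\in F_i$. In the second case of \eqref{eq:solution}, we have $h(c,a)<h(a,b)$ for all $c\neq b$. Thus \eqref{eq:solution} defines $\mu_i$ by recursion on $h$. By induction and monotonicity, $M^S_{h(a,b)}(a,b)\subseteq\mu_i(a,b)$. The claim follows as $h<4d$.

(2) Let $r$ be the ancestor $k$ steps above $a$, or the root if there is none. Every edge on a path of at most $k$ edges from $a$ lies on a downward path of at most $2k$ edges from $r$. If it is marked, then it is the first marked edge on that downward path. All such marked edges therefore have the same phase. So, for some $i$, no path of at most $k$ edges from $a$ meets $F_i$.

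Induction on $j$ using \eqref{eq:solution} shows that $\mu_i(c,b)\subseteq M^S_j(c,b)$ whenever no path $b,c,\dots$ of at most $j$ edges meets $F_i$. Hence $\mu_i(c,a)\subseteq M^S_k(c,a)$ for all $\Sigma$-neighbours $c$ of $a$, and the claim follows from \eqref{eq:value}.
\end{proof}

\section{Decidability and Complexity}\label{sec:upper}

By Theorem~\ref{thm:char} and Lemma~\ref{lem:cert}, $\vp_1$ fails to $\Sigma$-entail $\vp_2$ iff $\vp_1\wedge\Neg_k(C)$ is satisfiable for some $C$ and $k$. We assume $\Sigma\subseteq\sig(\vp_1)$, adding tautologies if necessary. Call a quantity \emph{small} if it is at most $2^{p(|\vp_1|)+2^{p(|\vp_2|)}}$ for a fixed polynomial $p$.

Fix a certificate $C$ and a sort $s_1$ of $\vp_1$. We define a nondeterministic automaton on trees of arbitrary finite branching by giving its set $\Gamma$ of \emph{labels} and the multisets of child labels that each label permits. The label of a node $a$ records
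\begin{itemize}
\item a $\vp_1$-type of sort $s_1$, and a set of items $u^S_F(a)$ for every $S$ in $C$.
\end{itemize}
A \emph{root label} records nothing else. The other labels also describe the edge from $a$ to its parent $b$, by recording
\begin{itemize}
\item a $\vp_1$-link for $(a,b)$ whose source is the type of $a$;
\item whether the edge belongs to $F$, and its phase;
\item if the link makes $a$ and $b$ $\Sigma$-neighbours, messages $\mu^S_i(a,b)$ and $\mu^S_i(b,a)$ for all $S$ in $C$ and $i\in\{0,1\}$.
\end{itemize}
The label of $a$ \emph{permits} a finite multiset of non-root labels for its children if
\begin{enumerate}
\item the links of the children have the type of $a$ as target, and the links from $a$ to its children and parent fulfil that type;
\item the phases of the child edges are correct, given the mark and phase of the parent edge (they are $0$ at a root);
\item the messages sent by $a$ satisfy \eqref{eq:solution}, and the sets $u^S_F(a)$ satisfy \eqref{eq:value};
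\item $\iota_j\notin u^{S_j}_F(a)$ for every conjunct \eqref{eq:all} of $C$.
\end{enumerate}
A \emph{run} is a labelled tree that starts with a root label and in which every node has a permitted multiset of children, possibly empty. It describes a tree structure over $\sig(\vp_1)$, a marking $F$, and an $(S,F)$-solution for each $S$ in $C$. Since $C$ mentions exponentially many sets, $|\Gamma|$ is small.

Existential statements are handled by the following \emph{demands} on root labels: the trivial demand, which every root label meets; for each $\exists x\,\eta\in s_1$, that the type makes $\eta$ true; and for each conjunct \eqref{eq:some}, that $u^{S_r}_F$ is empty.

\begin{lemma}\label{lem:runs}
$\vp_1\wedge\Neg_k(C)$ is satisfiable for some $k$ iff there is a sort $s_1$ for which every demand is met by a run with dense $F$.
\end{lemma}
\begin{proof}
($\Rightarrow$) We may assume $k\ge1$. Take a forest model of finite degree and let $s_1$ be the sort of its $\vp_1$-types. For each demand, choose an element that satisfies the corresponding existential statement (any element for the trivial demand), and root its tree there. Use the true $\vp_1$-types and links and the marking of period $2k$. By Lemma~\ref{lem:cut}, solutions exist and $u^S_F(a)\subseteq U^S_k(a)$ everywhere. This gives a run that meets the demand.

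($\Leftarrow$) Take one such run for each demand, and form the disjoint union of their structures. It satisfies $\vp_1$ by Lemma~\ref{lem:types}. The finitely many markings are $d$-dense for a common $d$. By Lemma~\ref{lem:cut}, $U^S_{4d}(a)\subseteq u^S_F(a)$ everywhere, and so $\Neg_{4d}(C)$ holds.
\end{proof}

For $Y\subseteq\Gamma$, let $\pre(Y)$ be the set of labels that permit some multiset over $Y$. Computing this set takes some care, because the number of children is unbounded and the message to each child depends on all its siblings.

\begin{lemma}\label{lem:pre}
$\pre(Y)$ can be computed in a small amount of time.
\end{lemma}
\begin{proof}
Let $V_1$ and $V_2$ be the sets of vectors for $\vp_1$ and $\vp_2$. The subsets of $V_2$ form a commutative monoid under elementwise addition, with neutral element $\{0\}$. Let $K$ be the product of $V_1$ with one copy of this monoid for each triple $(S,i,t)$, where $S$ is in $C$, $i\in\{0,1\}$, and $t$ is a $\vp_2$-type. Then $|K|$ is small.

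Fix the label $\gamma$ of a node $a$. An incident edge $\{a,c\}$ has a \emph{weight} in $K$, which can be read off the label of its lower endpoint. The $V_1$-component is the vector of the $\vp_1$-link from $a$ to $c$. The $(S,i,t)$-component is
\[
\{v(\lambda)\mid\lambda\text{ has source }t,\ \lambda\text{ fits }(a,c),\text{ and }\lambda^-\in\mu^S_i(c,a)\}
\]
if $c$ is a $\Sigma$-neighbour, and $\{0\}$ otherwise.

The sum of the weights of the edges other than $\{a,b\}$ determines the right-hand sides of \eqref{eq:solution} for $(a,b)$. Indeed, its $(S,i,t)$-component lists the vectors that these edges can contribute to a star of type $t$. The possible contributions of $H$ form the submonoid of $V_2$ generated by the vectors of the hidden links in $S$ with source $t$, which is computable in exponential time. Likewise, the sum of all weights determines the right-hand sides of \eqref{eq:value} and whether the $\vp_1$-type is fulfilled. To test there whether a hidden link can be used, add its vector once.

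Now try each $g\in K$ that, as the sum of all weights, fulfils the type and yields the sets $u^S_F(a)$ recorded in $\gamma$. Search for a walk from $(0,g)$ to $(g,0)$ in $K\times K$. A step processes one incident edge, of weight $w$ say, and leads from a pair $(g',w+g'')$ to $(g'+w,g'')$. It is allowed if the edge has the right type at $a$ and the right phase, and its outgoing messages are those determined by $g'+g''$. Unless $\gamma$ is a root label, the walk must begin with a step for the parent edge. All other steps are for children with non-root labels in $Y$.

In each step of such a walk, $g'$ is the sum of the earlier weights and $g''$ the sum of the later ones. So $\gamma\in\pre(Y)$ iff $\gamma$ satisfies Condition~4 and a walk exists for some $g$. This is reachability in a graph of small size.
\end{proof}

It remains to test for runs with a dense marking. We use the standard nested fixed point for B\"uchi conditions, in a form that also serves for uniform interpolants. Suppose that labels record two markings $F\subseteq G$. A run is \emph{$d$-good} if $F$ is dense and no $G$-edge is among the first $d$ edges of a downward path that starts at the root or at the lower endpoint of a $G$-edge. For Lemma~\ref{lem:runs}, we only need $G=F$ and $d=0$.

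\begin{lemma}\label{lem:fix}
The set of root labels of $d$-good runs is the same for all $d\ge|\Gamma|$. For $d\le|\Gamma|$, it can be computed in time polynomial in $|\Gamma|$ with an oracle for $\pre$.
\end{lemma}
\begin{proof}
Let $\Gamma_F\subseteq\Gamma_G$ be the sets of labels whose edge is in $F$ and in $G$, respectively. A \emph{$d$-block over $X\subseteq\Gamma$} is a finite labelled tree, with any label at its top, of the following kind. The nodes below the top that have labels in $\Gamma_G$, called \emph{exits}, are leaves of depth greater than $d$ with labels in $X$. All other nodes have permitted multisets of children. The set $B_d(X)$ of top labels of such blocks is given by
\[
B_0(X)=\operatorname{lfp}Y.\ \pre\big((X\cap\Gamma_G)\cup(Y\setminus\Gamma_G)\big),\qquad B_{d+1}(X)=\pre\big(B_d(X)\setminus\Gamma_G\big).
\]
This sequence decreases and arises by iterating a single map. It is thus constant from $d=|\Gamma|$ on, for every $X$. Both claims follow once we show that a root label starts a $d$-good run iff it belongs to
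\[
W_d=\operatorname{gfp}X.\ \operatorname{lfp}Y.\ B_d\big((X\cap\Gamma_F)\cup Y\big).
\]

Given a $d$-good run, consider the root and the nodes with labels in $\Gamma_G$, and let $X$ be the set of their labels. Each of these nodes $a$ is the top of a $d$-block, since $G$ is dense and branching is finite. Let $n(a)$ be the maximal length of a downward path from $a$ that avoids $F$. Every exit of the block has its label in $X\cap\Gamma_F$ or has a smaller value of $n$. By induction on $n$, the set $X$ is contained in the inner fixed point for $X$. Hence $X\subseteq W_d$.

Conversely, $W_d$ equals the inner fixed point for $X=W_d$. For each $\gamma\in W_d$, fix a $d$-block with top label $\gamma$ whose exit labels are in $W_d\cap\Gamma_F$ or enter that fixed point before $\gamma$. Start from the root label and keep attaching these blocks at exits. A downward path that avoids $F$ passes at most $|\Gamma|$ exits, and the finitely many chosen blocks have bounded height. So $F$ is dense and the run is $d$-good.
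\end{proof}

\begin{theorem}\label{thm:main}
In \GC{} over arbitrary models, with numbers coded in binary, conservative extensions, $\Sigma$-inseparability, $\Sigma$-entailment, and strong $\Sigma$-entailment are \TwoExp-complete. Conservative extensions and (strong) $\Sigma$-entailment can be decided in time $2^{p(|\vp_1|)+2^{p(|\vp_2|)}}$ for some polynomial $p$.
\end{theorem}
\begin{proof}
For $\Sigma$-entailment, go through all certificates $C$ and sorts $s_1$, and test the condition in Lemma~\ref{lem:runs} using Lemmas~\ref{lem:pre} and~\ref{lem:fix}. The total time is small. Strong $\Sigma$-entailment is the same relation by Theorem~\ref{thm:char}, and inseparability needs two tests.

For conservative extensions, we avoid putting $\vp_1$ into the second argument by showing that $\vp_1\wedge\vp_2$ is conservative over $\vp_1$ iff $\vp_1$ $\sig(\vp_1)$-entails $\vp_2$. The `only if' direction is clear. For `if', let $\vp_1\wedge\vp_2\models\psi$ with $\psi$ over $\sig(\vp_1)$. Then $\vp_2\models\vp_1\to\psi$, so $\vp_1\models\vp_1\to\psi$, that is, $\vp_1\models\psi$.

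The lower bound is from \cite[Section~5]{JLMSW}, where all four problems are shown to be \TwoExp-hard in every fragment of first-order logic that contains \GF.
\end{proof}

A dense marking lets us certify that a conjunct of $\Pos_k(S)$ fails for some $k$. A sparse marking lets us certify that it holds for a given $k$. Combining the two yields the next result, which is proved in the appendix.

\begin{theorem}\label{thm:ui}
Over arbitrary models, it is \TwoExp-complete to decide, given a \GC-sentence and a signature $\Sigma$, whether the sentence has a uniform $\Sigma$-interpolant in \GC.
\end{theorem}

The method is not tied to thresholds. Let \GP{} be obtained from \GC{} by replacing counting quantifiers with local Presburger constraints in the style of \cite{BOPT}. These are formulas
\[
\Phi\big(\#y\,(\alpha_1\wedge\eta_1),\dots,\#y\,(\alpha_r\wedge\eta_r)\big),
\]
where $\Phi$ is a formula of Presburger arithmetic, the $\alpha_i$ are guards, and $\#y\,\eta$ is the number of $y$ that satisfy $\eta(x,y)$. We interpret \GP{} in structures of finite degree. By Lemma~\ref{lem:types}, this restriction does not affect consequence between \GC-sentences. The following is also proved in the appendix.

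\begin{theorem}\label{thm:presburger}
In \GP{} over structures of finite degree, with consequences and interpolants in \GP, the following are decidable: conservative extensions, $\Sigma$-inseparability, (strong) $\Sigma$-entailment, and the existence of uniform $\Sigma$-interpolants.
\end{theorem}

\section{Conclusion}

Guarded counting leaves the complexity of conservative extensions at \TwoExp{} over arbitrary models and makes the problem undecidable over finite ones. Satisfiability in \GC{} shows no such gap. This supports the view expressed in \cite{JLMSW} that decidability of conservative extensions depends on tree-shaped models: \GC{} has them in general, but unravelling does not preserve finiteness. We have not determined the exact complexity for \GP. We also leave open the combination of counting with fixed points, and the mixed problem in which the inputs may count but the consequences may not.

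\appendix
\section{Proofs for Section~\ref{sec:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:ui}]
\emph{Upper bound.} Call the input sentence $\vp_2$. By Theorem~\ref{thm:char}, it has no uniform $\Sigma$-interpolant iff for every $k$ there is a $k'$ such that $\chi_k\wedge\neg\chi_{k'}$ is satisfiable. There are finitely many admissible sets and certificates, and $\Pos_{k+1}(T)\models\Pos_k(T)$. By Lemma~\ref{lem:cert} and the pigeonhole principle, the condition is thus equivalent to the existence of an admissible $T$ and a certificate $C$ such that
\begin{equation}\label{eq:ui}
\text{for every $k$ there is a $k'$ such that }\Pos_k(T)\wedge\Neg_{k'}(C)\text{ is satisfiable.}
\end{equation}

Fix $T$ and $C$. Let $\vp_1=\forall x\,\eta(x)$, where $\eta$ is a quantifier-free tautology with signature $\Sigma$; its only sort is empty. Extend the labels from Section~\ref{sec:upper} by a second marking $G\supseteq F$, with its own phases, and by the messages and values of a $(T,G)$-solution. Impose Conditions~2 and~3 on these too, and require $u^T_G(a)\neq\emptyset$ at every node. For each $\iota\in T$, add the demand that $\iota\in u^T_G$ at the root. We claim that \eqref{eq:ui} holds iff, for every $d$, every demand is met by a $d$-good run.

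Assume \eqref{eq:ui} and let $d$ be given. Put $k=4(d+1)$ and take a forest model of $\Pos_k(T)\wedge\Neg_{k'}(C)$ of finite degree, with $k'\ge1$. For each demand, root a tree at an element that satisfies the corresponding existential statement. Let $G$ have period $d+1$ and let $F$ have period $2k'(d+1)$. By Lemma~\ref{lem:cut}, solutions exist, $U^T_k(a)\subseteq u^T_G(a)$, and $u^S_F(a)\subseteq U^S_{k'}(a)$ for all $S$ in $C$. We obtain a $d$-good run that meets the demand.

Conversely, let $k$ be given and take the disjoint union of $2k$-good runs, one for each demand. The markings $G$ are $2k$-sparse, so $u^T_G(a)\subseteq U^T_k(a)$ everywhere and $\Pos_k(T)$ holds. The markings $F$ are $D$-dense for a common $D$, so $\Neg_{4D}(C)$ holds as in Lemma~\ref{lem:runs}. This proves the claim.

By Lemma~\ref{lem:fix}, it suffices to test $d=|\Gamma|$. Lemma~\ref{lem:pre} still applies once components for the $(T,G)$-solution are added to $K$. There are doubly exponentially many choices of $T$ and $C$, so the total time is doubly exponential.

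\emph{Lower bound.} We reduce from conservative extensions. Given $\vp_1,\vp_2$, take fresh predicates $P$ and $R$ and put
\[
\zeta=\exists x\,Px\wedge\forall x\big(Px\to\exists y(Rxy\wedge Py)\big),\qquad\theta=\vp_1\wedge(\vp_2\vee\zeta),\qquad\Sigma=\sig(\vp_1)\cup\{R\}.
\]
If $\vp_1\wedge\vp_2$ is conservative over $\vp_1$, then $\vp_1$ strongly $\sig(\vp_1)$-entails it by Theorem~\ref{thm:char}. Since $\vp_1\wedge\vp_2\models\theta\models\vp_1$ and $R$ is fresh, $\vp_1$ is a uniform $\Sigma$-interpolant of $\theta$.

Otherwise, let $\psi$ be a witness for non-conservativity, and suppose that $\theta$ has a uniform $\Sigma$-interpolant $\chi$. Let $\pi_n$ be a \GF-sentence saying that there is a directed $R$-walk of length $n$. As $\theta\wedge\psi\models\zeta$, we have $\chi\models\psi\to\pi_n$ for all $n$. Infinitely many disjoint copies of a model of $\vp_1\wedge\psi$ form an infinite model, by Lemma~\ref{lem:types}. If we interpret $R$ in it as a single directed path of length $n$, then $\pi_{n+1}$ fails, and hence so does $\chi$. By compactness, $\vp_1\wedge\neg\chi$ has a model with an infinite directed $R$-walk. Interpreting $P$ as the set of elements on this walk makes $\theta$ true, which contradicts $\theta\models\chi$.
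\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:presburger}]
Take the Presburger constraints as constituents, and let $V=\mathbb N^m$ with ordinary addition and one coordinate for each counting term. A finite family of links fulfils $t$ if its sum, plus $v(t)$, gives every constraint the truth value that it has in $t$. There are still finitely many types, links, certificates, and labels. The models constructed in Lemmas~\ref{lem:axiom} and~\ref{lem:runs} and in the upper bound of Theorem~\ref{thm:ui} have finite degree; in Lemma~\ref{lem:axiom} this is because $\Amf$ now has finite degree and each $H$ is finite. Truncation was used in four places in the decision procedures, which we treat in turn.

In Lemma~\ref{lem:types}(2), we keep all neighbours instead of a core. In direction ($\Leftarrow$) of Lemma~\ref{lem:axiom}, we keep all hidden links.

In Lemma~\ref{lem:definable}, introduce a variable for each colour and link, counting the neighbours of that colour that receive that link, and a variable for the multiplicity of each hidden link in $H$. The existence of a star that respects the messages and has a given link $\ell(b)$, or uses a given item, is then a Presburger condition on the numbers of neighbours of each colour. Excluding $b$ amounts to subtracting one from the number for its colour. After a case distinction on that colour and on the atoms at $a$, this is a \GP-formula over $\Sigma$.

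In Lemma~\ref{lem:pre}, represent a multiset of child labels by a vector in $\mathbb N^\Gamma$. The conditions just described express equations \eqref{eq:solution} and \eqref{eq:value} as Boolean combinations of Presburger formulas in this vector. Children with equal labels must receive equal messages, so \eqref{eq:solution} needs to be stated only for the parent and once for each label of positive multiplicity. Conditions~1, 2, and~4 are Presburger conditions as well. Thus the multisets permitted by a label form an effectively Presburger-definable set, and $\pre(Y)$ is computable since Presburger arithmetic is decidable.

The remaining steps of the decision procedures for Theorems~\ref{thm:main} and~\ref{thm:ui} do not depend on $V$.
\end{proof}

\end{document}
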